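# Excitation-Free Adaptive State Feedback Nearly Preserves the Asymptotic Gain and Robustness Margin of Regular Lyapunov Designs for Linearly Parameterized Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much steady-state performance and robustness must be given up when a nonlinear system is learned without excitation. The state is measured, and the unknown parameters are constant and enter linearly. A known-parameter feedback is assumed to be certified by a Lyapunov function whose parameter derivative obeys a growth condition. No matching condition or triangular structure is required.

We construct a linear regression equation (LRE) that accepts data only when the prediction error exceeds $\kappa$ times a disturbance level inferred from the LRE itself, where $\kappa>1$ is arbitrary. With no excitation condition and no knowledge of the disturbance bound $\delta$, the state is bounded and the parameter estimate travels a finite distance. The certified ultimate bound $\gamma(\delta)$ becomes $\gamma(\kappa\delta)$, and unmodeled terms are tolerated up to $1/\kappa$ of the certified margin. This holds with no parameter bound when the design exists for all parameter values, and the unperturbed loop then keeps its certified exponential rate.

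For parameters in a finite union of convex cells, a switched version attains the bound of the true cell up to one more factor $\kappa$. Finally, we show that a convergent estimate is incompatible with $\kappa=1$.

## I. Introduction

An adaptive controller usually starts from the feedback one would apply if the parameter $\theta$ were known. That feedback comes with a decay rate, an ultimate bound under disturbances, and a margin against unmodeled effects. The purpose of relaxing excitation conditions is to retain these guarantees when $\theta$ cannot be identified.

Shen, Wang, Wen and Lü [1] obtain exponential tracking without excitation for disturbance-free systems with matched uncertainty. They accumulate an LRE $Z=W\theta$ and bound it by forgetting along the strong eigendirections of $W$. Their analysis uses the fact that the range of $W$ can grow only finitely often. For high-order systems with disturbances, they state semi-global stability.

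Disturbances create a difficulty that this forgetting rule does not remove. Apply the controller of [1, Sec. II] to

$$\dot x_1=u_1+x_2\theta+d,\qquad \dot x_2=u_2,\qquad d\equiv\delta>0 .$$

Let $x_2$ start on the reference $\sqrt{\sigma_{\min}}/(1+t)$, where $\sigma_{\min}>0$ is the forgetting threshold. Then $W<\sigma_{\min}$, so nothing is forgotten, and

$$Z=W\theta+\delta\sqrt{\sigma_{\min}}\,\ln(1+t).$$

The update law contains the term $Z-W\hat\theta$, so the estimate cannot remain bounded. Thus a weakly excited direction can accumulate unlimited disturbance while receiving finite information. In this paper the data are selected by their residuals rather than by their spectrum.

### A. Literature Review

Concurrent and composite learning [2], [3] replace persistent excitation by excitation on one interval. Partial excitation and directional forgetting are studied in [1], [4], [5].

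Among the classical robust modifications [6], projection needs a parameter bound, a dead zone [7] needs a disturbance bound, and leakage generally leaves a residual error even without disturbance. Adaptive bounding [8] also uses leakage.

Deadzone-adapted disturbance suppression [9], [10] needs neither bound and regulates an output to an assigned ball. It relies on dynamic nonlinear damping in matched or strict-feedback systems. As recalled in [9], assignable attenuation is impossible for some unmatched systems. The delay-based scheme of [11] treats a scalar plant. General unmatched systems are treated in [12]–[14], where the convergence theorems concern disturbance-free models.

The closest results in aim are those of Sokolov [15], [16]. They recover asymptotic known-parameter performance under unknown disturbance bounds, for discrete-time linear plants with prior parameter sets. Asymptotic robust performance for linear plants is also studied in [17]. For nonlinear discrete-time systems, consistent model chasing [18] uses parameter paths of finite length in a compact uncertainty set.

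To our knowledge, no earlier result recovers the gain and margin of a continuous-time nonlinear design of the generality considered here, using fixed finite memory and neither excitation nor a disturbance bound.

Several of our tools are borrowed:

- The use of a weighted least-squares residual as a lower bound on a uniform error goes back to Lawson [19].
- Selective weighting is familiar from set-membership estimation [20].
- Estimation from the Lyapunov equation and smooth projection appear in [12].
- The switching rule is a variant of hysteresis switching [21].

### B. Contributions

All positive results assume a measured state, constant linearly entering parameters, and a regular design in the sense of Definition 1.

- We give a residual-gated LRE whose collected squared residual and parameter path length are finite, without excitation or a known disturbance bound (Theorem 1). The proof combines a self-generated dead zone with the finite growth of the excited subspace used in [1].
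- We show that certainty equivalence with this LRE preserves the certified asymptotic gain and robustness margin within any factor $\kappa>1$ (Theorem 2). Constrained and nonconvex parameter sets are covered, with performance tied to the cell containing the true parameter (Theorem 3).
- We prove three limits for certainty-equivalence control of a scalar plant (Theorem 4). A convergent estimate cannot achieve $\kappa=1$. A bounded estimate cannot forget all transient disturbances. A convergent estimator that is affine in the data loses a factor of order at least $\sqrt p$.

Section II presents the LRE and the controller. Section III treats constrained parameters. Section IV gives applications, Section V proves the limits, and Section VI concludes.

**Notations.** $\|\cdot\|$ is the Euclidean or induced norm, and $s_+=\max\{s,0\}$. The range and pseudoinverse of $W$ are $\mathcal R[W]$ and $W^\dagger$. The partial derivatives $V_x$ and $V_\vartheta$ are row vectors. A function of $t$ and other arguments is *regular* if it is measurable in $t$, and is bounded and Lipschitz on compact sets of the other arguments, uniformly in $t\ge0$. The letter $C$ denotes finite constants that may depend on the trajectory.

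## II. Residual-Gated Learning Adaptive Control

Consider the system

$$\dot x=f(t,x,u)+\phi(t,x,u)^T\theta+G(t,x,u)d+H(t,x,u)\Delta, \tag{1}$$

where $x\in\mathbb R^n$ is measured, $u$ is the input, and $\theta\in\mathbb R^p$ is unknown and constant.

### A. Problem Formulation and Preliminaries

**Assumption 1.** The maps $f,\phi,G,H$ are known and regular. The signals $d$ and $\Delta$ are measurable and satisfy

$$\|d(t)\|\le\delta,\qquad \|\Delta(t)\|\le1,\qquad t\ge0, \tag{2}$$

where $\delta$ is finite and unknown.

The term $H\Delta$ describes unmodeled effects with a known envelope. Our estimates hold along each trajectory, so $d$ and $\Delta$ may be generated by the state. Unmodeled dynamics are included when a known filter dominating their output is appended to $x$, as in [22].

Fix $\kappa>1$ throughout.

**Definition 1.** A *regular design* on an open set $\mathcal D\subseteq\mathbb R^p$ consists of a regular feedback $k(t,x,\vartheta)$, a $C^1$ function $V(t,x,\vartheta)\ge0$, a rate $a>0$, and a gain $\gamma\in\mathcal K_\infty$. The function $V$ and its first derivatives are regular, and the following conditions hold.

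**(a)** For $u=k(t,x,\vartheta)$, all $t,x,d$, all $\vartheta\in\mathcal D$ and all $\|\Delta\|\le\kappa$,

$$V_t+V_x\big(f+\phi^T\vartheta+Gd+H\Delta\big)\le-a\big(V-\gamma(\|d\|)\big). \tag{3}$$

**(b)** For $\vartheta$ in any compact subset of $\mathcal D$, we have $V\to\infty$ as $\|x\|\to\infty$, uniformly in $t$ and $\vartheta$. On each such subset there is also a continuous nondecreasing $\omega\ge0$ with

$$\|V_\vartheta\|\le\omega(V),\qquad \int_0^\infty\frac{dv}{1+\omega(v)}=\infty. \tag{4}$$

Condition (4) holds, for example, when $\|V_\vartheta\|\le C(1+V)$. No growth condition is placed on $f$ or $\phi$.

If $\theta$ is known, (3) gives $\limsup V\le\gamma(\delta)$ with margin $\|\Delta\|\le\kappa$. The *design goals* are to obtain the following without knowing $\theta$ or $\delta$:

- a bounded state and a convergent parameter estimate;
- the bound $\limsup V\le\gamma(\kappa\delta)$ under (2);
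- the rate $e^{-at}$ when $d$ and $\Delta$ vanish.

### B. Design and Analysis of the Linear Regression Equation

We first analyze the estimator separately from the plant. Let finitely many *channels* $(\Omega_j,Y_j,g_j,h_j)$ and weights $\alpha_j$ be given on $[0,T)$, where $T\le\infty$. All these signals are measurable and locally bounded, with $\Omega_j\in\mathbb R^p$, $Y_j\in\mathbb R$ and $g_j,h_j,\alpha_j\ge0$. A pair $(\theta,\delta)$ with $\delta\ge0$ *fits* the channels if

$$|Y_j-\Omega_j^T\theta|\le\delta g_j+h_j\qquad\text{for all }j\text{ and }t. \tag{5}$$

**Memory.** Fix $c>0$, put $\rho(t)=e^{-ct}$, and define

$$
\begin{aligned}
Q(t,\vartheta)&=\rho(t)\|\vartheta\|^2+\sum_j\int_0^t\alpha_j\,(Y_j-\Omega_j^T\vartheta)^2\,d\tau,\\
N(t,s)&=s+\sum_j\int_0^t\alpha_j\,(sg_j+h_j)^2\,d\tau.
\end{aligned}\tag{6}
$$

These quadratic polynomials are stored in $(p+1)(p+2)/2+3$ integrators. Their coefficients include

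$$W=\sum_j\int_0^t\alpha_j\Omega_j\Omega_j^T\,d\tau,\qquad Z=\sum_j\int_0^t\alpha_j\Omega_jY_j\,d\tau.$$

**Estimates.** With $S=W+\rho I$, set

$$\hat\theta=S^{-1}Z,\qquad J=Q(t,\hat\theta)=\min_\vartheta Q(t,\vartheta),\qquad \hat\delta=\min\{s\ge0:N(t,s)\ge J\}. \tag{7}$$

Write $N=N_2s^2+N_1s+N_0$, so that $N_1\ge1$ and $N_2\ge0$. Then

$$\hat\delta=\frac{2(J-N_0)_+}{N_1+\sqrt{N_1^2+4N_2(J-N_0)_+}}.$$

Hence both estimates are locally Lipschitz functions of time and the memory. Let $r_j=Y_j-\Omega_j^T\hat\theta$. Differentiation gives, almost everywhere,

$$\dot{\hat\theta}=S^{-1}\Big(\sum_j\alpha_j\Omega_jr_j+c\rho\hat\theta\Big),\qquad \dot J=\sum_j\alpha_jr_j^2-c\rho\|\hat\theta\|^2. \tag{8}$$

**Gate.** The weights are required to satisfy, for some constant $\kappa_0>1$,

$$\alpha_j(t)>0\quad\Longrightarrow\quad |r_j|\ge\kappa_0(\hat\delta g_j+h_j). \tag{9}$$

**Theorem 1.** *Consider the estimator (6), (7) with weights satisfying (9).*

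**(i)** *If $(\theta,\delta)$ fits the channels, then $\hat\delta(t)\le\max\{\delta,\rho(t)\|\theta\|^2\}$.*

**(ii)** *Unless $\hat\delta(t)\to\infty$ as $t\to T$, the estimate $\hat\delta$ has a finite limit $\hat\delta_\infty$, and*

$$\sum_j\int_0^T\alpha_jr_j^2\,dt<\infty,\qquad \int_0^T\|\dot{\hat\theta}\|\,dt<\infty,\qquad \hat\delta(t)\le\hat\delta_\infty+C\rho(t). \tag{10}$$

*In particular, this holds whenever some pair fits the channels.*

*Proof.* **(i)** For $s=\max\{\delta,\rho(t)\|\theta\|^2\}$, (5) gives $J\le Q(t,\theta)\le N(t,s)$.

**(ii)** Assume that $\underline\delta=\liminf_{t\to T}\hat\delta$ is finite. The proof has four steps.

*Step 1: the excited subspace.* The matrix $W$ is nondecreasing. Its range therefore equals a fixed subspace $\mathcal R$ from some time $t_*<T$ onward. Choose $\underline\lambda>0$ such that $v^TW(t_*)v\ge\underline\lambda\|v\|^2$ for $v\in\mathcal R$.

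For $v\perp\mathcal R$, we have $\sum_j\int_0^T\alpha_j(\Omega_j^Tv)^2dt=0$. Hence $\alpha_j\Omega_j\in\mathcal R$ almost everywhere, and $Z$ and $\hat\theta$ always belong to $\mathcal R$.

For $t\ge t_*$, retain in $Q$ only the data collected before $t_*$. This gives

$$J(t)\ge\tfrac12\hat\theta(t)^TW(t_*)\hat\theta(t)-\sum_j\int_0^{t_*}\alpha_jY_j^2\,d\tau.$$

Together with continuity on $[0,t_*]$, it follows that

$$\|\hat\theta\|^2\le C(1+J)\qquad\text{on }[0,T). \tag{11}$$

*Step 2: the collected residual is finite.* Put $\mathcal A(t)=\sum_j\int_0^t\alpha_jr_j^2\,d\tau$. By $J(0)=0$, (8) and (11),

$$0\le\mathcal A(t)-J(t)\le C\int_0^t\rho(\tau)\big(1+\mathcal A(\tau)\big)\,d\tau.$$

Suppose that $\mathcal A(t)\to\infty$. Divide by $\mathcal A(t)$ and apply dominated convergence, using that $\mathcal A$ is nondecreasing and $\rho$ is integrable. We obtain

$$J(t)/\mathcal A(t)\to1. \tag{12}$$

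Fix $\beta\in(1,\kappa_0)$. We claim that there are $t_0<T$ and times $t_i\to T$ such that

$$\hat\delta(t_i)\le\beta\hat\delta(\tau)\qquad\text{for all }\tau\in[t_0,t_i]. \tag{13}$$

There are three cases.

- If $\underline\delta>0$, choose $t_0$ after which $\hat\delta\ge\underline\delta/\sqrt\beta$, and choose $t_i$ with $\hat\delta(t_i)\le\sqrt\beta\,\underline\delta$.
- If the zeros of $\hat\delta$ accumulate at $T$, take $t_0=0$ and choose the $t_i$ among these zeros.
- Otherwise $\underline\delta=0$ and $\hat\delta>0$ on some $[t_0,T)$. Let $t_i$ be the first time after $t_0$ at which $\hat\delta=\hat\delta(t_0)/(i+1)$.

This proves the claim. By (13), the numbers $\hat\delta(t_i)$ are bounded. Hence (7), (13) and (9) yield

$$
J(t_i)\le N(t_i,\hat\delta(t_i))\le C+\beta^2\sum_j\int_{t_0}^{t_i}\alpha_j(\hat\delta g_j+h_j)^2d\tau\le C+\frac{\beta^2}{\kappa_0^2}\mathcal A(t_i).
$$

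This contradicts (12). Thus $\mathcal A$ is bounded, and so are $J$ and $\hat\theta$.

*Step 3: the path length is finite.* For $t\ge t_*$, the restriction of $W$ to $\mathcal R$ is invertible. Therefore

$$\frac d{dt}\operatorname{tr}W^\dagger=-\sum_j\alpha_j\|W^\dagger\Omega_j\|^2,\qquad \|S^{-1}v\|\le\|W^\dagger v\|\le\frac{\|v\|}{\underline\lambda}\quad(v\in\mathcal R). \tag{14}$$

Applying the Cauchy–Schwarz inequality to (8) gives

$$\int_{t_*}^T\|\dot{\hat\theta}\|\,dt\le\Big(\operatorname{tr}W^\dagger(t_*)\,\sup\mathcal A\Big)^{1/2}+\frac{\sup\|\hat\theta\|}{\underline\lambda}<\infty.$$

*Step 4: the disturbance estimate converges.* Where $\hat\delta>0$, we have $N(t,\hat\delta)=J$. By (8) and (9),

$$\partial_sN\,\dot{\hat\delta}=\sum_j\alpha_j\big(r_j^2-(\hat\delta g_j+h_j)^2\big)-c\rho\|\hat\theta\|^2\ge-c\rho\|\hat\theta\|^2.$$

Here $\partial_sN\ge1$. Almost everywhere on $\{\hat\delta=0\}$, we have $\dot{\hat\delta}=0$. Hence $\hat\delta-\rho\sup\|\hat\theta\|^2$ is nondecreasing. Since $\underline\delta<\infty$, this proves convergence and the last inequality in (10). ∎

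**Remark 1.** The true parameter need not lie inside the dead zone, because $\hat\delta$ may stay below $\delta$. The usual argument that the parameter error decreases is therefore unavailable. Instead, every accepted sample exceeds the inferred level by a fixed factor, so collecting infinite residual would force that level to infinity. The regularizer must decay to remove its bias, and the excited subspace enters through (11) to make this decay harmless.

### C. Adaptive Control Design and Stability Analysis

In this subsection, $V$ and its derivatives are evaluated at $(t,x,\hat\theta)$. Define

$$b=\phi V_x^T,\qquad \lambda=a+\|b\|+\|V_xG\|+\|V_xH\|.$$

One channel is generated, without measuring $\dot x$, by the filters

$$
\begin{aligned}
\dot\Omega&=-\lambda\Omega+b,\qquad \dot g=-\lambda g+\|V_xG\|,\qquad \dot h=-\lambda h+\|V_xH\|,\\
\dot\zeta&=\lambda Y+V_t+V_xf+V_\vartheta\dot{\hat\theta},\qquad Y=V-\zeta.
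\end{aligned}\tag{15}
$$

They are initialized so that $\Omega,g,h,Y$ vanish at $t=0$. With $r=Y-\Omega^T\hat\theta$, the weight and the control law are

$$\varepsilon=\big(|r|-\kappa(\hat\delta g+h)\big)_+,\qquad \alpha=\lambda^3\varepsilon,\qquad u=k(t,x,\hat\theta). \tag{16}$$

The derivative $\dot{\hat\theta}$ in (15) is supplied by (8), so there is no algebraic loop. The closed loop is an ordinary differential equation that is locally Lipschitz in its state. The gate (9) holds with $\kappa_0=\kappa$.

For any input, (1) and (15) imply

$$\dot Y=-\lambda Y+b^T\theta+V_x(Gd+H\Delta).$$

By variation of constants and the choice of $\lambda$,

$$|Y-\Omega^T\theta|\le\delta g+h,\qquad \|\Omega\|,\ g,\ h\le1,\qquad |Y|\le\|\theta\|+\delta+1. \tag{17}$$

The next lemma transfers the properties of the estimator to the plant. It will also be used in Section III.

**Lemma 1.** *Let Assumption 1 hold, and let a regular design on $\mathcal D$ be given. Suppose that (15) runs on $[0,T)$ and that (16) is applied on some $[t_0,T)$. Suppose also that $\hat\theta$ stays in a compact subset of $\mathcal D$, that $\hat\delta$ has a finite limit, and that (10) holds. Then $x$ and $u$ are bounded on $[t_0,T)$. If $T=\infty$, then $\limsup_{t\to\infty}V\le\gamma(\kappa\hat\delta_\infty)$.*

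*Proof.* For a constant $s\ge0$, define

$$E=r-sg-\kappa h,\qquad U=V-E=\zeta+\Omega^T\hat\theta+sg+\kappa h.$$

Differentiating the last expression with (15) gives

$$\dot U=\big[V_t+V_xf+b^T\hat\theta+s\|V_xG\|+\kappa\|V_xH\|\big]+\lambda E+(V_\vartheta+\Omega^T)\dot{\hat\theta}.$$

Maximizing (3) over $\|d\|\le s$ and $\|\Delta\|\le\kappa$ bounds the bracket by $-a(V-\gamma(s))$. Therefore

$$
\begin{aligned}
\dot U&\le-a\big(U-\gamma(s)\big)+(\lambda-a)E+(1+\|V_\vartheta\|)\|\dot{\hat\theta}\|,\\
E&\le\varepsilon+(\kappa\hat\delta-s)_+ .
\end{aligned}\tag{18}
$$

By (17), $\varepsilon$ is bounded by some $\bar\varepsilon$. Moreover, $(\lambda\varepsilon)^3\le\alpha r^2$ is integrable by (10).

First take $s=\kappa\sup\hat\delta$. Then $V\le U+\bar\varepsilon$ and

$$(\lambda-a)E\le\lambda\varepsilon\le1+(\lambda\varepsilon)^3.$$

Put $U_0=\gamma(s)+1/a$. By (4) and (18),

$$\frac d{dt}\int_{U_0}^{\max\{U,U_0\}}\frac{dv}{1+\omega(v+\bar\varepsilon)}\le(\lambda\varepsilon)^3+\|\dot{\hat\theta}\|.$$

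The right side is integrable, while the integral on the left diverges as $U\to\infty$. Hence $U$ is bounded above. It follows that $V$, $x$, $u$, $\lambda$ and $V_\vartheta$ are bounded.

Now let $T=\infty$. The signals $Y,\Omega,g,h$ have bounded derivatives, and $\hat\theta,\hat\delta$ converge. Thus $\varepsilon$ is uniformly continuous. Since $\lambda\ge a$, it belongs to $L^3$, and Barbalat's lemma gives $\varepsilon\to0$.

Take $s=\kappa\hat\delta_\infty$ in (18). Then $E_+\to0$, and the term containing $\dot{\hat\theta}$ is integrable. Consequently $\limsup V\le\limsup U\le\gamma(s)$. ∎

**Theorem 2.** *Consider (1) under Assumption 1, with a regular design on $\mathbb R^p$ and the adaptive law (6), (7), (15), (16). For every $\theta$, every $x(0)$ and every $\delta$, the solution exists on $[0,\infty)$ and has the following properties.*

**(i)** *The signals $x,u,\alpha,\dot{\hat\theta}$ and the filter states are bounded. The estimate $\hat\theta$ has finite length, and $\hat\delta\to\hat\delta_\infty\le\delta$.*

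**(ii)** *The ultimate bound is*

$$\limsup_{t\to\infty}V(t,x,\hat\theta)\le\gamma(\kappa\hat\delta_\infty)\le\gamma(\kappa\delta).$$

*In particular, $V\to0$ when $d\equiv0$, for every admissible $\Delta$.*

**(iii)** *If $d\equiv0$, $\Delta\equiv0$ and $c>a$, then $V(t,x,\hat\theta)\le Ce^{-at}$.*

*Proof.* **(i), (ii)** Let $[0,T)$ be the maximal interval of existence. By (17), the true pair fits the channel. Theorem 1 and Lemma 1 therefore apply, so $x,u,\alpha$ and the filter states are bounded.

If $T$ were finite, the memory would be bounded and $S\ge\rho(T)I$. The solution could then be continued. Hence $T=\infty$.

Theorem 1(i) gives $\hat\delta_\infty\le\delta$. Equations (8) and (14) bound $\dot{\hat\theta}$, and Lemma 1 gives (ii).

**(iii)** In this case $Z=W\theta$, so $\theta-\hat\theta=\rho S^{-1}\theta$. For almost every $t\ge t_*$ with $\varepsilon>0$, we have $\Omega\in\mathcal R$. By (14),

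$$|r|=\rho\,|(S^{-1}\Omega)^T\theta|\le\rho\|\theta\|/\underline\lambda.$$

Thus $\varepsilon\le C\rho$, and (8) gives $\|\dot{\hat\theta}\|\le C\rho$. Theorem 1(i) with $\delta=0$ gives $\hat\delta\le C\rho$. Taking $s=0$ in (18), we obtain

$$\dot U\le-aU+C\rho,\qquad V\le U+C\rho.$$

The conclusion follows from $c>a$. ∎

**Remark 2.** The memory has a bounded realization. Let $\chi=(\Omega^T,Y,g,h)^T$ and $\varsigma=(1+\int_0^t\alpha\,d\tau)^{-1}$. All stored coefficients can be recovered from $\varsigma$ and $M=\varsigma\int_0^t\alpha\chi\chi^Td\tau$. These satisfy

$$\dot M=\alpha\varsigma(\chi\chi^T-M),\qquad \dot\varsigma=-\alpha\varsigma^2,$$

and they are bounded by (17). The matrix $S^{-1}$ can grow on $\mathcal R^\perp$, but (7) and (8) apply it only to vectors in $\mathcal R$. Roundoff is not analyzed here.

**Remark 3.** Any performance measure dominated by $V$ for all $\vartheta$ inherits (ii) and (iii). The exponent in (iii) does not depend on the smallest positive eigenvalue of $W$, unlike the rate in [1]. The transient constants do depend on the trajectory.

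## III. Adaptive Control with Constrained and Nonconvex Parameter Sets

Unknown control coefficients usually rule out a design on all of $\mathbb R^p$. The achievable gain may also vary considerably with $\theta$. The following assumption allows for both.

**Assumption 2.** The parameter belongs to a known union $\Theta_1\cup\dots\cup\Theta_l$. Each *cell* $\Theta_i$ is the sum of a nonempty compact convex set and a linear subspace. For some $\eta>0$, a regular design $(k_i,V_i,a_i,\gamma_i)$ is given on the open $3\eta$-neighborhood of each cell.

Each cell receives its own filters (15) and memory (6). We describe one cell and omit its index. By shifting the parameter and absorbing the shift into $f$, assume that $0\in\Theta$.

**Constraint channel.** Let $v$ be $\hat\theta$ minus its Euclidean projection onto $\Theta$. Since $v$ is orthogonal to the subspace part of $\Theta$, the numbers

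$$m^+=\max_{\vartheta\in\Theta}v^T\vartheta,\qquad m^-=\min_{\vartheta\in\Theta}v^T\vartheta$$

are finite. Add the second channel

$$\Omega_2=v,\qquad Y_2=\tfrac12(m^++m^-),\qquad g_2=0,\qquad h_2=\tfrac12(m^+-m^-).$$

Every point of $\Theta$ fits this channel. Since $v^T\hat\theta=m^++\|v\|^2$, its residual is $r_2=-(h_2+\|v\|^2)$.

Put $\alpha_2=0$ for $\|v\|\le\eta$. Otherwise, put

$$\alpha_2=\min\Big\{1,\frac{\|v\|}{\eta}-1\Big\}\,\frac{\big(v^TS^{-1}(\alpha\Omega r+c\rho\hat\theta)\big)_+}{|r_2|\;v^TS^{-1}v}. \tag{19}$$

This locally Lipschitz weight produces the smooth projection of [12]. Its action is recorded as data, so $\hat\theta$ remains the unconstrained minimizer of $Q$.

**Cell selection.** Only the active cell $\sigma$ applies (16). In the other cells, the first-channel weight $\alpha$ is zero. Define

$$I_i=\gamma_i\big(\kappa(\hat\delta_i-\sqrt\rho)_+\big).$$

Start with any cell, and switch to a minimizer of $I_i$ whenever

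$$I_\sigma\ge\kappa\min_iI_i+\rho. \tag{20}$$

No continuous state is reset.

**Theorem 3.** *Under Assumptions 1 and 2, this controller has a solution on $[0,\infty)$ with finitely many switches. The signals $x$ and $u$ are bounded, every estimate $\hat\theta_i$ has finite length, and the final cell $\sigma$ satisfies*

$$\limsup_{t\to\infty}V_\sigma(t,x,\hat\theta_\sigma)\le\kappa\min_{i:\,\theta\in\Theta_i}\gamma_i(\kappa\delta).$$

*Proof.* Let $[0,T)$ be the maximal interval, allowing for finite escape or an accumulation of switches.

*Step 1: the constraint channel.* By (8) and (19),

$$\frac d{dt}\tfrac12\|v\|^2=v^T\dot{\hat\theta}\le0\qquad\text{whenever }\|v\|\ge2\eta.$$

Each estimate therefore stays within $2\eta$ of its cell.

Let $D>0$ bound the diameters of the compact parts of the cells, so that $h_2\le D\|v\|/2$. If $\alpha_2>0$, then

$$|r_2|\ge(1+2\eta/D)h_2,\qquad |r_2|\ge\eta^2. \tag{21}$$

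Thus (9) holds in every cell with $\kappa_0=\min\{\kappa,1+2\eta/D\}$.

*Step 2: switching stops.* By Theorem 1, each $I_i$ has a limit $I_i^\infty\in[0,\infty]$ as $t\to T$. Fix any $i^*$ with $\theta\in\Theta_{i^*}$. The true pair fits both channels of this cell. Hence $I_{i^*}$ is bounded, and $I^\infty=\min_iI_i^\infty$ is finite.

Every sufficiently late switch selects a cell $i$ with $I_i^\infty=I^\infty$. For such a cell there are two cases.

- If $T<\infty$ or $I^\infty>0$, then $\kappa\min_jI_j+\rho-I_i$ has a positive limit.
- If $T=\infty$ and $I^\infty=0$, then $\hat\delta_i\to0$. By (10), eventually $\hat\delta_i\le C\rho\le\sqrt\rho$, and hence $I_i=0$.

In both cases, (20) eventually fails whenever such a cell is active. There are therefore only finitely many switches.

*Step 3: boundedness and performance.* After the last switch,

$$I_\sigma<\kappa I_{i^*}+\rho,$$

so $\hat\delta_\sigma$ is bounded.

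In an inactive cell, the first channel collects no further data, and $0$ fits the second channel. Hence $J\le Q(t,0)\le C+N(t,0)\le N(t,C)$, which gives $\hat\delta_i\le C$.

Thus (10) holds in every cell, and Lemma 1 bounds $x$ and $u$. All filter states and first-channel weights are then bounded. By (10) and (21), every $\alpha_2$ is integrable. No memory can escape in finite time, so $T=\infty$. Finally, Lemma 1 gives

$$\limsup V_\sigma\le\gamma_\sigma(\kappa\hat\delta_{\sigma,\infty})=I_\sigma^\infty\le\kappa I_{i^*}^\infty\le\kappa\gamma_{i^*}(\kappa\delta).\qquad∎$$

**Remark 4.** The final cell need not contain $\theta$, but its bound is within the stated factor of the true cell's bound. A control coefficient of unknown sign and known magnitude range is handled by two cells, provided each admits a regular design. Theorem 3 gives $V_\sigma\to0$ when $d\equiv0$. We do not claim an exponential rate in this case.

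## IV. Applications

We verify the design assumption for three classes of systems. The two longer constructions are in the Appendix.

### A. First-Order Systems

Add perturbations to the plant of [1]:

$$\dot x=f(x)+u+\phi(x)^T\theta+d+\mu\|e\|\Delta,\qquad e=x-x_r.$$

Let $f,\phi$ be locally Lipschitz, and let $x_r\in C^1$ be bounded with bounded derivative. For $0\le\kappa\mu<k_e$, the choice

$$k=-k_ee-f-\phi^T\vartheta+\dot x_r,\qquad V=\|e\|^2$$

is a regular design with $a=k_e-\kappa\mu$ and $\gamma(s)=s^2/a^2$. Theorem 2 gives

$$\limsup_{t\to\infty}\|e\|\le\frac{\kappa\delta}{k_e-\kappa\mu}.$$

With known $\theta$, this feedback has exact margin $\mu<k_e$ and exact worst-case error $\delta/(k_e-\mu)$. Both are approached as $\kappa\downarrow1$, without increasing $k_e$.

### B. High-Order Systems

Consider

$$\dot x_j=x_{j+1}+f_j(\bar x_j)+\phi_j(\bar x_j)^T\theta+G_j(\bar x_j)d_j,\qquad j=1,\dots,n, \tag{22}$$

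where $\bar x_j=(x_1,\dots,x_j)$, $x_{n+1}=u$, and all maps are smooth. The next lemma shows that (4) places no restriction on their growth.

**Lemma 2.** *Let $x_r\in C^n$ be bounded together with its first $n$ derivatives. For any $a,\iota>0$, system (22) has a regular design on $\mathbb R^p$ with rate $a$, gain $\gamma(s)=\iota^2s^2$, and $V\ge(x_1-x_r)^2$.*

Theorem 2 therefore applies globally, with a convergent estimate and $\limsup|x_1-x_r|\le\kappa\iota\delta$. This covers the neural network model of [1, Sec. III] whenever its approximation errors and disturbances are globally bounded by an unknown multiple of known smooth functions $G_j$.

### C. Multivariable Linear Systems

For linear state feedback, the Lyapunov certificate can be made arbitrarily tight. Consider $\dot x=Ax+Bu+d$, where $\theta=(A,B)$ lies in a known compact set $\mathcal P$. The output $C_yx$ should track $y_r$.

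Assume that near each point of $\mathcal P$ there is a steady-state pair $x_*(t,\vartheta),u_*(t,\vartheta)$ that solves the undisturbed plant $\vartheta$ with $C_yx_*=y_r$. Assume also that $x_*$ is $C^1$, and that $u_*$, $x_*$ and the first derivatives of $x_*$ are regular. For regulation, take $x_*=0$ and $u_*=0$.

For a Hurwitz matrix $F=A+BK$, the peak gain from $d$ to $C_yx$ is

$$\Gamma_K(\theta)=\max_{\|w\|=1}\int_0^\infty\|e^{F^Tt}C_y^Tw\|\,dt.$$

**Corollary 1.** *In this setting, let $\Gamma$ be continuous on $\mathcal P$. Suppose that each $\theta\in\mathcal P$ admits a stabilizing $K$ with $\Gamma_K(\theta)<\Gamma(\theta)$. Then one controller from Theorem 3, with a suitable $\kappa>1$, achieves*

$$\limsup_{t\to\infty}\|C_yx-y_r\|\le\Gamma(\theta)\,\delta$$

*for every $\theta\in\mathcal P$, every initial state and every $\delta$.*

The plants need not be minimum phase, and $\mathcal P$ need not be convex or connected.

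## V. Limits of Performance Recovery

Consider the scalar certainty-equivalence loop

$$\dot x=u+w(t)^T\theta+d,\qquad u=-x-w(t)^T\hat\theta,\qquad x(0)=0, \tag{23}$$

where $w$ is measured, bounded and measurable. Theorem 2 provides a convergent estimate and $\limsup|x|\le\kappa\|d\|_\infty$.

For the lower bounds, we even allow exact measurement of $y=w^T\theta+d$. An *update law* is any deterministic causal map from the record $(w,y)$ to a locally bounded measurable estimate. Its memory is unrestricted.

**Theorem 4.** *In (23), let each property below be required for all $\theta$ and all bounded measurable $w,d$.*

**(i)** *Even for $p=1$, no update law has both a convergent estimate and $\limsup|x|\le\|d\|_\infty$.*

**(ii)** *Even for $p=1$, no update law keeps the estimate bounded and also gives $x\to0$ whenever $d$ eventually vanishes.*

**(iii)** *Suppose that $y\mapsto\hat\theta$ is affine for each fixed $w$, that the estimate converges, and that $\limsup|x|\le L\|d\|_\infty$. Then $L\ge\sqrt{p/3}-1$.*

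*Proof.* **(i)** Suppose that such a law exists. We build a record in stages $i=1,2,\dots$. During stage $i$, let

$$w=2^{-i-1},\qquad y=w\vartheta_i+\delta_i\sin\sqrt t,$$

where $\vartheta_i=i\bmod2$ and $\delta_i=1-2^{-i}$. During an earlier stage $j<i$,

$$|y-w\vartheta_i|\le\delta_j+2^{-j-1}\le\delta_i.$$

If stage $i$ lasted forever, the whole record would therefore be generated by $\theta=\vartheta_i$ with $\|d\|_\infty\le\delta_i$. Let $\vartheta$ be the limit of the estimate on that record. Since the derivative of $\sin\sqrt t$ tends to zero, (23) gives

$$\limsup|x|=\delta_i+2^{-i-1}|\vartheta-\vartheta_i|.$$

Hence $\vartheta=\vartheta_i$. We can thus end stage $i$ one time unit after an instant of that stage at which $|\hat\theta-\vartheta_i|<1/4$.

By causality, the estimate does not converge on the concatenated record. That record is generated by $\theta=0$ and $d=y$, with $|d|\le1$. This is a contradiction.

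**(ii)** During stage $i$, take $w=1/i$ and $y=1$. If the stage lasted forever, $\theta=i$ would generate the record with a bounded disturbance that eventually vanishes. Then $x\to0$, and (23) would give

$$\int_t^{t+1}(1-\hat\theta/i)\,d\tau\to0.$$

We can therefore end the stage one time unit after an instant of it at which $\hat\theta>i/2$. The concatenated record is generated by $\theta=0$ and $d\equiv1$, yet its estimate is unbounded.

**(iii)** Let $w$ cycle through $\{-1,1\}^p$ with dwell times tending to infinity. For a real function $\psi$ on this cube, feed the record $y=\psi(w)$. Let $\vartheta_\psi$ be the limiting estimate, and put $(P\psi)(v)=v^T\vartheta_\psi$. Then

$$\limsup|x|=\|\psi-P\psi\|_\infty.$$

A linear function $\psi$ is generated with $d=0$, so $P\psi=\psi$ in that case. Hence $P$ is a linear projection onto the linear functions. Taking $\theta=0$ and $d=y$ shows that $\|I-P\|_{\infty\to\infty}\le L$.

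Following the averaging idea of [23], average the conjugates of $P$ under all coordinate sign changes. The average $\bar P$ is a projection with the same range, and $\|I-\bar P\|_{\infty\to\infty}\le L$. It commutes with sign changes, so it annihilates every multilinear monomial of degree other than one. Thus

$$(\bar P\psi)(v)=\sum_jv_j\,\mathbb E[\psi(\xi)\xi_j],$$

where $\xi$ is uniform on the cube.

Take $\psi(v)=\operatorname{sgn}\sum_jv_j$, and put $X=\sum_j\xi_j$. Since $\mathbb EX^2=p$ and $\mathbb EX^4\le3p^2$, Hölder's inequality gives

$$(\bar P\psi)(1,\dots,1)=\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\sqrt{p/3}.$$

Therefore $L\ge\sqrt{p/3}-1$. ∎

**Remark 5.** Parts (i) and (ii) show that Theorem 2 fails for every update law if $\kappa$ is replaced by $1$, or if $\delta$ is replaced by $\limsup\|d\|$. Part (iii) shows that, for large $p$, no least-squares weighting based only on the exogenous regressor can deliver the same conclusions.

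The record $w=1/i$, $y=1$ also explains the trajectory dependence of our constants. It forces any law that is exact for $d\equiv0$ to produce an estimate above $i/2$, although the same record is generated by $\theta=0$ and $\delta=1$.

## VI. Conclusion

For linearly parameterized systems with measured state and a regular Lyapunov design, the certified asymptotic gain and robustness margin can be retained within any factor above one. Neither excitation nor a known disturbance bound is needed. The residual-gated LRE gives an estimate of finite length, which makes certainty equivalence valid without a matching condition. Constrained and nonconvex parameter sets are handled by the same estimator with finitely many switches. The factor cannot equal one if the estimate is to converge. Uniform transient bounds, measurement noise and output feedback remain for future work.

## Appendix

*Proof of Lemma 2.* We use backstepping [24] with implicitly defined Lyapunov functions. The reference and its derivatives are treated as smooth arguments ranging over a compact box, and $\partial_t$ acts through them.

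For a function $V_j$ of $\bar x_j$, $\vartheta$ and $x_r,\dots,x_r^{(j-1)}$, define

$$\mathcal H_j=\partial_tV_j+aV_j+\sum_{i\le j}\Big[\partial_{x_i}V_j\,(x_{i+1}+f_i+\phi_i^T\vartheta)+\frac{(G_i\,\partial_{x_i}V_j)^2}{4a\iota^2}\Big].$$

We construct smooth $V_j\ge0$ and $k_j$, where $k_j$ may also depend on $x_r^{(j)}$, with two properties:

- $\mathcal H_j\le0$ when $x_{j+1}=k_j$;
- $V_j$ satisfies Definition 1(b) in $\bar x_j$, with $\omega(v)=C(1+v)$.

Start with $V_0=0$ and $k_0=x_r$. Given step $j$, choose a smooth nondecreasing $R:\mathbb R\to[1,\infty)$ such that

$$R(s)\ge\|\partial_\vartheta k_j\|^2\qquad\text{whenever }V_j\le s\text{ and }\|\vartheta\|\le s.$$

This is possible because the sets in question are bounded. For $j=0$, take $R=1$.

Let $\Psi(v,z)$ be the unique solution $s\ge v$ of

$$(s-v)R(s)=z^2.$$

Put $\Lambda=R(s)+(s-v)R'(s)\ge R(s)$. By the implicit function theorem, $\Psi$ is smooth, with

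$$\Psi_v=R/\Lambda\in(0,1],\qquad \Psi_z=2z/\Lambda.$$

Set $z=x_{j+1}-k_j$ and $V_{j+1}=\Psi(V_j,z)$. At $z=0$, the value and first derivatives of $V_{j+1}$ agree with those of $V_j$. Hadamard's lemma therefore gives

$$\mathcal H_{j+1}=\mathcal H_j\big|_{x_{j+1}=k_j}+z\,\Xi+\frac{2z}{\Lambda}\,x_{j+2},$$

where $\Xi$ is smooth and independent of $x_{j+2}$. The choice $k_{j+1}=-\Lambda\Xi/2$ proves the first property.

For the second property, write $s=V_{j+1}$. Radial unboundedness follows from $V_j\le s$ and $z^2\le sR(s)$. If $s\ge\|\vartheta\|$, then

$$\|\partial_\vartheta V_{j+1}\|\le\|\partial_\vartheta V_j\|+\frac{2|z|\,\|\partial_\vartheta k_j\|}{R(s)}\le\|\partial_\vartheta V_j\|+2\sqrt s.$$

If $s<\|\vartheta\|$ and $\vartheta$ lies in a compact set, all arguments are bounded, and so is this derivative. This completes the induction.

Take $V=V_n$ and $k=k_n$. Young's inequality turns $\mathcal H_n\le0$ into (3), and $V\ge V_1=(x_1-x_r)^2$. ∎

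*Proof of Corollary 1.* Fix $\theta\in\mathcal P$, a corresponding $K$, and $F=A+BK$. Choose $\Gamma_0>\Gamma_K(\theta)$ and $\epsilon\in(0,1/3)$ such that

$$\Gamma_0/(1-3\epsilon)<\Gamma(\theta).$$

Choose $\tau>0$ with $\|e^{F\tau}\|\le\epsilon$, and define the norm

$$\nu^*(\xi)=\int_0^\tau\|e^{F^Tt}\xi\|\,dt.$$

Away from zero, this norm is smooth and its Hessian has kernel $\mathbb R\xi$. By Legendre duality, its dual norm $\nu$ is smooth away from zero. For $\xi=\nabla\nu(z)$, we have

$$\nu^*(\xi)=1,\qquad z=\nu(z)\nabla\nu^*(\xi).$$

In particular, $l_1\le\|\xi\|\le l_2$ for some positive constants $l_1,l_2$. Duality also gives $\|C_yz\|\le\Gamma_0\nu(z)$, and

$$\xi^TFz=\nu(z)\big(\|e^{F^T\tau}\xi\|-\|\xi\|\big)\le-(1-\epsilon)\|\xi\|\nu(z).$$

Set $z=x-x_*(t,\vartheta)$ and $k=u_*+Kz$. For $\vartheta$ sufficiently close to $\theta$, the plant $\vartheta$ satisfies

$$\dot\nu\le\|\xi\|\big(\|d\|-(1-2\epsilon)\nu\big).$$

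Put $s=\|d\|/(1-3\epsilon)$. If $\nu\ge s$, then $\dot\nu\le-\epsilon l_1\nu$. If $\nu<s$, then $\dot\nu\le l_2s$. Hence, for every $q\ge3$, the function $V=(\Gamma_0\nu(z))^q$ gives a regular design near $\theta$ with

$$a=q\epsilon l_1,\qquad \gamma(\|d\|)=L_0\Big(\frac{\Gamma_0\|d\|}{1-3\epsilon}\Big)^q,\qquad L_0=1+\frac{l_2}{\epsilon l_1}.$$

Condition (4) follows from $\|V_\vartheta\|\le C\nu^{q-1}$. Also $V\ge\|C_yx-y_r\|^q$. Neither the neighborhood nor $L_0$ depends on $q$.

Cover $\mathcal P$ by finitely many closed balls contained in such neighborhoods. Choose them small enough that $\Gamma_0/(1-3\epsilon)<\Gamma$ on their intersections with $\mathcal P$. Apply Theorem 3 to these cells with a common $q$. For a ball containing the true parameter,

$$\limsup\|C_yx-y_r\|\le(\kappa L_0)^{1/q}\,\frac{\kappa\Gamma_0}{1-3\epsilon}\,\delta.$$

For $\kappa$ sufficiently close to one and $q$ sufficiently large, the right side is at most $\Gamma(\theta)\delta$ in every ball. ∎
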